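# How Much Regret Can a Bit Save? The Value of Outside Information in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent can lower its regret by consulting an outside source. We ask for the largest reduction in optimal Bayesian regret that $R$ bits can bring, over all priors and all adaptive ways of asking. For $K$-armed bandits with horizon $T\ge K$, the answer is $\Theta(\sqrt{KT\min\{R,1\}})$, with no logarithmic factors. With $J$ independent contexts, the same square-root law holds up to $J$ bits. For general decision problems with minimax regret $\sqrt{DT}$ and $R\le1$, the saving is $O(\sqrt{DTR\log(2/R)})$, and the logarithm is necessary. For linear bandits the largest saving is $\tilde\Theta(d\sqrt{TR})$, a factor $\sqrt d$ above the rate suggested by the information ratio. The upper bounds come from a black-box reduction that softly caps the regret of any agent. This reduction also shows that the optimal Bayesian regret is $O(\sqrt{KT})$-Lipschitz in the prior under the Hellinger distance.

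## 1 Introduction

An agent facing a sequential task learns by acting, and pays for what it learns in regret. It may also learn from a human, a language model or another agent. Shufaro et al. (2024) proposed measuring such help in bits. They imagine a newcomer who queries a source to catch up with an experienced agent, and they seek the rate at which bits convert into regret.

Their theorems bound the worst-case regret in terms of the information accumulated. The story, however, is about a difference: two agents face the same prior, both act optimally, and only one has help. Bounds on the two regrets that hold up to constant factors say little about this difference. We study it directly.

> *Over all priors and all sources, how much Bayesian regret can $R$ bits save?*

Two partial answers are available for $K$-armed bandits. If the source names an arm and the advised agent plays it forever, the information ratio bounds the saving by $O(\sqrt{KTR})$ (Russo & Van Roy, 2016; 2022). But advice can also tell an agent where to explore or when to stop exploring. For such advice, the best general bound we know is $O(\min\{T\sqrt R,\sqrt{KT}\})$, from Pinsker's inequality and the minimax regret. This leaves open whether a mere $K/T$ bits can save a constant fraction of the minimax regret. We show that a constant number of bits is needed.

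Fractions of a bit are the relevant scale for a single bandit. They arise when a source rarely has anything to report, or when one budget is shared among many tasks.

### 1.1 Contributions

**A method for removing advice.** We convert any agent with random regret $X$ into one whose expected regret is at most $\mathbb E[XB/(X+B)]+O(KT/B)$ on every model (Theorem 3.2). A change of measure then replaces the source by a simulation.

**Matching upper and lower bounds.** We determine the largest value of $R$ bits in the four settings of Table 1. The upper bounds allow adaptive queries. The lower bounds need only a message sent before the first round.

**Stability in the prior.** Changing the prior by $\eta$ in Hellinger distance changes the optimal regret by $O(\sqrt{KT}\,\eta)$, and one agent is this close to optimal on the whole Hellinger ball (Corollary 4.5).

**Table 1.** The largest saving from $R$ bits. Parameter ranges appear in the statements.

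| Problem | Largest saving | Result |
|---|---|---|
| $K$-armed bandit | $\Theta(\sqrt{KT\min\{R,1\}})$ | Theorem 4.1 |
| $J$ independent contexts | $\Theta(\sqrt{KT\min\{R,J\}})$ | Proposition 4.2 |
| Worst class with minimax regret $\sqrt{DT}$ | $\Theta(\sqrt{DTR\log(2/R)})$ | Theorem 4.3 |
| Linear bandit | $\tilde\Theta(d\sqrt{TR})$ | Proposition 4.4 |

Section 2 defines the setting, Section 3 develops the method, and Section 4 gives the bounds. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendices.

## 2 Setting and Preliminaries

We use the Bayesian decision-making framework of Shufaro et al. (2024), with observed rewards and an explicit source. A model $M$ is drawn from a prior $P$ and stays fixed for $T$ rounds. Given $M$, the contexts are i.i.d.

In round $t$ the agent sees a context $C_t$, receives a message $Z_t$, and chooses $\pi_t\in\Pi$. It then observes a reward $r_t\in[0,1]$ with mean $\mu_M(\pi_t,C_t)$, possibly with other feedback. The law of the feedback depends only on $(M,\pi_t,C_t)$. All spaces are standard Borel, and an optimal decision $\pi^*_{M,C}$ can be chosen measurably. The regret after $n$ rounds is

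$$X_n=\sum_{t\le n}\Delta_t,\qquad \Delta_t=\mu_M(\pi^*_{M,C_t},C_t)-\mu_M(\pi_t,C_t)\in[0,1],$$

and we write $X=X_T$.

Let $\mathcal H_t$ be everything the agent has seen or done before $Z_t$. A *source* draws $Z_t$ from any kernel that depends on $(M,\mathcal H_t)$. It supplies

$$\sum_{t=1}^T I(M;Z_t\mid\mathcal H_t)$$

bits. This covers adaptive queries, a message of $R$ binary digits, and a data set $Z$ with $I(M;Z)\le R$. An agent without a source is *unadvised*.

**Definition 2.1.** Let $\mathcal{BR}_P(T)$ be the infimum of $\mathbb E X$ over unadvised agents. Let $\mathcal{BR}_P(T;R)$ be the infimum over all agents and all sources that supply at most $R$ bits. The *value of $R$ bits* is

$$\mathcal V_P(T,R)=\mathcal{BR}_P(T)-\mathcal{BR}_P(T;R).$$

For general model classes we use one assumption.

**Assumption 2.1.** There is $D\in[1,T]$ such that, for each $n\le T$, some unadvised agent has $\mathbb E_MX_n\le\sqrt{Dn}$ on every model of the class.

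**Example 2.1 (Multi-armed bandit).** A $K$-MAB has one context and $K$ decisions. The reward laws are arbitrary, and the prior may correlate the arms in any way.

**Example 2.2 (Linear bandit).** Here $\Pi\subset\mathbb R^d$ is finite and the mean reward is linear in the decision. Phased elimination gives Assumption 2.1 with $D=O(d\log(|\Pi|T))$ (Lattimore & Szepesvári, 2020, Chapter 22).

**Additional notations.** Information and $\log$ are in base 2, and $\ln_+=\max\{\ln,0\}$. The symbols $c$, $C$, $\lesssim$ and $\gtrsim$ refer to universal positive constants. We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and recall that $h^2\le D_{\rm KL}\le2\chi^2$.

## 3 Removing Advice Using a Soft Cap

An unadvised agent can imitate an advised one by drawing each message from its conditional law given the history. The imitation is statistically close to the real interaction. However, on a rare event it can suffer regret of order $T$. The next lemma shows that it does well once its regret is passed through the *soft cap*

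$$\psi_B(x)=\frac{xB}{x+B},\qquad B>0.$$

**Lemma 3.1.** For any probability measures $\mathbb P,\mathbb Q$ and any $X\ge0$,

$$\mathbb E_{\mathbb Q}\psi_B(X)\le\mathbb E_{\mathbb P}X+B\,h^2(\mathbb P,\mathbb Q).\tag{1}$$

Consequently, if an agent has Bayesian regret $v$ with a source of at most $R$ bits, then some unadvised agent has $\mathbb E\psi_B(X)\le v+BR$.

Our main technical result says that the cap can actually be enforced.

**Theorem 3.2.** For every unadvised agent $\mathsf A$ and every $B>0$, there is an unadvised agent $\mathsf A^B$, using $\mathsf A$ as a black box, such that on every model $M$,

$$\mathbb E_M^{\mathsf A^B}X\le\mathbb E_M^{\mathsf A}\psi_B(X)+\mathcal E(B).$$

For a $K$-MAB, $\mathcal E(B)=CKT/B$. Under Assumption 2.1,

$$\mathcal E(B)=\frac{CDT}{B}\Big(1+\ln_+\frac{B}{\sqrt{DT}}\Big).$$

Nothing is assumed about $\mathsf A$. The leading constant is exactly one, which is essential for bounding a difference of regrets.

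The construction lets $\mathsf A$ compete for rounds with a second agent. Put $\mu^*=\mathbb E_M[\mu_M(\pi^*_{M,C},C)]$.

**Definition 3.1.** An *$(\epsilon,\kappa)$-challenger* is an unadvised agent, with regret process $X'_n$, together with indices $U_n\in(-\infty,\infty]$ computed from its first $n$ rounds. On every model it must satisfy

$$\mathbb E_M[X'_T+TW]\le\kappa\epsilon T,\qquad W=\max_{0\le n<T}(\mu^*-U_n)_+.$$

Let $\sigma$ be the first $n$ with $U_n<\mu^*+\epsilon$, or $T$ if there is none. The *cost* of the challenger is $c_M(\epsilon)=\mathbb E_MX'_\sigma$.

**Proposition 3.3.** Let $1\le D\le T$, $\kappa\ge1$ and $\epsilon_0=\sqrt{D/T}$. Suppose there is a measurable family of $(\epsilon,\kappa)$-challengers for $\epsilon\in[\epsilon_0,1]$. Then the inequality of Theorem 3.2 holds on $M$ with

$$\mathcal E(B)=\frac{8T}{B}\Big(16\kappa^2D+32+16\kappa\int_{\epsilon_0}^{\min\{1,B/T\}}c_M(\epsilon)\,d\epsilon\Big),$$

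where an empty range contributes zero.

**Proposition 3.4.** Such challengers exist with a universal $\kappa$ in the following cases.

1. For a $K$-MAB with $D=K\le T$, they exist with $\int_{\epsilon_0}^1c_M(\epsilon)\,d\epsilon\le18K$.
2. Under Assumption 2.1, they exist with $c_M(\epsilon)\le8D/\epsilon$.

In a $K$-MAB the cost at a single scale $\epsilon$ can be of order $K/\epsilon$, and integrating this would give a logarithm. We avoid it by making each arm expensive only at scales close to its own gap.

## 4 Upper and Lower Bounds on the Value of Information

### 4.1 Multi-Armed Bandits

Lemma 3.1 and Theorem 3.2 give

$$\mathcal V_P(T,R)\le BR+\mathcal E(B)\qquad\text{for all }B>0.\tag{2}$$

Optimizing over $B$ yields the upper half of our main theorem.

**Theorem 4.1.** For every $K$-MAB, prior $P$, horizon $T$ and $R>0$,

$$\mathcal V_P(T,R)\le C\sqrt{KT\min\{R,1\}}.$$

Conversely, for all $2\le K\le T$ and $R>0$, some prior on Bernoulli bandits satisfies

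$$\mathcal V_P(T,R)\ge c\sqrt{KT\min\{R,1\}}.$$

Thus a newcomer who must make up an advantage $v$ needs $\Omega(v^2/(KT))$ bits, whatever the prior and however the questions are chosen. For some priors, $O(v^2/(KT))$ bits do save $v$, for any $v\le c\sqrt{KT}$.

The saturation at one bit disappears when there is more to learn. In the next result only, the contexts follow a fixed schedule known to the agent.

**Proposition 4.2.** Let each of $J$ contexts carry a Bernoulli $K$-MAB, with the $J$ models independent under $P$. Then

$$\mathcal V_P(T,R)\le C\sqrt{KT\min\{R,J\}}.$$

If each context occurs $T/J\ge K\ge2$ times, some such prior attains this order.

### 4.2 General Decision Problems

The general bound has an extra logarithm, which cannot be removed.

**Theorem 4.3.** Under Assumption 2.1, for every prior and every $0<R\le1$,

$$\mathcal V_P(T,R)\le C\sqrt{DTR\log(2/R)}.$$

There is a universal $R_0>0$ such that, whenever $D\ge1$ and $D/T\le R\le R_0$, some finite class satisfying Assumption 2.1 has a prior with

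$$\mathcal V_P(T,R)\ge c\sqrt{DTR\log(2/R)}.$$

In the lower bound, the agent is nearly indifferent to exploring at each of about $\log(1/R)$ reward scales. A single weak signal tips all of these choices at once.

For linear bandits, advice that names a decision to be played forever saves $O(\sqrt{dTR})$, by the information ratio. General advice can be worth much more.

**Proposition 4.4.** Let $0<R\le1$ and $\lambda=\log(2d/R)$. Every linear bandit with $|\Pi|\le2^d$ satisfies

$$\mathcal V_P(T,R)\lesssim\sqrt{d(d+\log T)\,TR\log(2/R)}.$$

If $d\ge C$ and $T\ge Cd^2\lambda^2/R$, some such bandit with Bernoulli rewards has a prior with

$$\mathcal V_P(T,R)\gtrsim d\sqrt{TR}/\lambda^2.$$

The advice in this example only says whether a default decision is optimal.

### 4.3 Misspecified Priors

**Corollary 4.5.** In a $K$-MAB, the following hold.

1. For all priors, $|\mathcal{BR}_P(T)-\mathcal{BR}_Q(T)|\le C\sqrt{KT}\,h(P,Q)$.
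2. Given $P$ and $\eta>0$, one unadvised agent has regret at most $\mathcal{BR}_Q(T)+C\sqrt{KT}\,\eta$ under every $Q$ with $h(P,Q)\le\eta$.
3. Every Bayes-optimal unadvised agent satisfies $\mathbb EX^2\le CKT$.

The Lipschitz constant in part 1 has the optimal order, by inequality (6) below.

## 5 Related Work

**Information-theoretic bounds.** The question and the framework are prompted by Shufaro et al. (2024); our proofs do not use their bounds. Russo & Van Roy (2016; 2022) and Lu et al. (2021) bound the regret relative to a target by the information needed to learn that target. In bandits, their target is a fixed decision or a fixed distribution over decisions. Our comparator is itself a learner, whose exploration depends on the advice. Gossner & Tomala (2008) give entropy bounds on the cost of learning in repeated decisions where the process is observed regardless of the decision.

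**Side information.** Jarne Ornia et al. (2025) show that expert data tightens the entropy bound for Thompson sampling. That compares two upper bounds, whereas we compare two optimal regrets. Reddy et al. (2016) study the value of initial information for a particular two-armed strategy. Replacing advice by randomness through Pinsker's inequality is familiar in online algorithms (Mikkelsen, 2016).

**Combining agents.** Favouring one arm by shifting indices is due to Lattimore (2015), who established the $KT/B$ trade-off for a fixed favoured arm. Cutkosky et al. (2020) treat whole algorithms as arms of such an index policy. We use both ideas. Their guarantees carry logarithmic factors and are stated in terms of a regret bound for a base algorithm. Theorem 3.2 instead applies to any distribution of the base regret. The new ingredients are the randomized threshold that produces $\psi_B$ and the integrable cost in Proposition 3.4.

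**Prior sensitivity and value estimation.** Liu & Li (2016) and Simchowitz et al. (2021) study the sensitivity of posterior-sampling algorithms to their prior. Corollary 4.5 concerns the optimal regret. The testing problem behind Proposition 4.4 uses the moment matching of Lepski et al. (1999) and Cai & Low (2011). This technique was applied to linear bandits with Gaussian noise in arXiv:2612.11476. We include a Bernoulli version, and claim only its consequence for the value of information.

## 6 Conclusions and Future Work

We determined, up to universal constants, the most regret that $R$ bits can save in a multi-armed bandit. In general problems the value of advice is bounded through the minimax regret, and it can far exceed the rate given by the information ratio.

**Limitations.** The reduction needs observed rewards and a stationary model, because it pauses and resumes the base agent. Simulating the source may be computationally expensive, and we have not optimized constants. The linear bounds match only up to logarithms, and the lower bound in Theorem 4.3 is proved only for $D/T\le R\le R_0$. A characterization of the value of information for each individual model class remains open.

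## Appendix A: Useful Martingale Inequalities

Fix a model and an unadvised agent, and let $S_n=\sum_{t\le n}(r_t+\Delta_t-\mu^*)$. The total reward after $n$ rounds is

$$Y_n=n\mu^*-X_n+S_n.$$

The increments of $S_n$ are conditionally centered and lie in an interval of length 2. Hoeffding's lemma and the maximal inequalities of Doob and Ville give

$$\mathbb E\max_{n\le m}S_n^2\le4m,\qquad \mathbb P\big(\max_{n\le m}(-S_n)\ge x\big)\le e^{-x^2/(2m)},\qquad \mathbb E\sup_{n\ge0}(S_n-\epsilon n)\le\frac1{2\epsilon}.\tag{3}$$

The same bounds hold for the centered reward sums of a single arm.

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $p,q$ be densities of $\mathbb P,\mathbb Q$. For $x>0$, the Cauchy–Schwarz inequality gives

$$q=\big(\sqrt p+(\sqrt q-\sqrt p)\big)^2\le\big(px+B(\sqrt q-\sqrt p)^2\big)\Big(\frac1x+\frac1B\Big).$$

The last factor equals $1/\psi_B(x)$. Hence $q\psi_B(x)\le px+B(\sqrt q-\sqrt p)^2$, which also holds at $x=0$. Integrating proves (1).

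Now let $\mathbb P$ be the joint law of the model and the advised interaction. Define an unadvised agent that draws $Z_t$ from $\mathbb P(Z_t\in\cdot\mid\mathcal H_t)$ and otherwise acts like the advised agent. Call the resulting law $\mathbb Q$. The two laws differ only in the message kernels, so the chain rule gives

$$D_{\rm KL}(\mathbb P\,\|\,\mathbb Q)=\sum_tI(M;Z_t\mid\mathcal H_t)\le R.$$

Apply (1). ∎

### B.2 Proof of Proposition 3.3

**The agent.** Draw $\beta$ uniformly from $[0,B/8]$ and set $\epsilon=\beta/(16\kappa T)$.

- If $\epsilon<\epsilon_0$, run the $\epsilon_0$-challenger alone.
- If $\epsilon>1$, run $\mathsf A$ alone.
- Otherwise, interleave $\mathsf A$ with the $\epsilon$-challenger. Each sees only its own rounds. After $n$ of its rounds, $\mathsf A$ has index $V_n=(Y_n+\beta)/n$, with $V_0=\infty$. Before the context is revealed, each round goes to the agent with the larger current index, with ties to $\mathsf A$.

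**One threshold.** Fix $M$ and a value of $\beta$ in the third case, so that $\beta\ge16$. We may generate two independent $T$-round runs in advance, one for each agent. The combined agent plays a prefix of each. Let $X_n,S_n$ refer to the run of $\mathsf A$, and put $\bar S=\max_{n\le T}|S_n|$.

If $\mathsf A$ receives a round after having played $n\ge1$ rounds, then $V_n\ge\mu^*-W$. This means $X_n\le\beta+S_n+nW$. The regret in the rounds of $\mathsf A$ is therefore at most

$$\min\{X,\ \beta+\bar S+TW+1\}.$$

If $X+\bar S\le15\beta/16$, then $V_n\ge\mu^*+\beta/(16T)\ge\mu^*+\epsilon$ for all $n$. In that case the challenger plays at most $\sigma$ rounds and contributes at most $X'_\sigma$. In any case it contributes at most $X'_T$.

Both $\mathbb E[TW]$ and $\mathbb EX'_T$ are at most $\beta/16$. By independence and Jensen's inequality, the expected regret given the run of $\mathsf A$ is at most

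$$\min\Big\{X,\ \frac{9\beta}8+\bar S\Big\}+\frac\beta{16}\mathbf 1\Big\{X+\bar S>\frac{15\beta}{16}\Big\}+c_M(\epsilon).$$

Define

$$g_\beta(x)=\min\{x,2\beta\}+\frac\beta{16}\mathbf 1\{x>\beta/2\}.$$

Considering $\bar S\le\beta/4$ and $\bar S>\beta/4$ separately, the previous bound is at most

$$g_\beta(X)+c_M(\epsilon)+2\bar S\,\mathbf 1\{\beta<4\bar S\}.\tag{4}$$

In the second case the regret is $X\le g_\beta(X)$, since $X\le T\le2\beta$. In the first case the expected regret is at most $\kappa\sqrt{DT}$.

**Averaging over the threshold.** We claim that $\mathbb E_\beta\,g_\beta(x)\le\psi_B(x)$ for all $x\ge0$. If $x\le B/4$, then

$$x-\mathbb E_\beta\,g_\beta(x)\ge\frac8B\Big(\int_0^{x/2}(x-2\beta)\,d\beta-\int_0^{2x}\frac\beta{16}\,d\beta\Big)=\frac{x^2}B\ge x-\psi_B(x).$$

If $x>B/4$, then

$$\mathbb E_\beta\,g_\beta(x)\le\frac B8+\frac B{256}\le\frac B5=\psi_B(B/4)\le\psi_B(x).$$

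It remains to integrate the other terms against the density $8/B$.

- The first case covers a range of $\beta$ of length at most $16\kappa\sqrt{DT}$. Its integral is at most $16\kappa^2DT$.
- The last term of (4) integrates to at most $8\,\mathbb E\bar S^2\le32T$, by (3).
- For the cost term, substitute $d\beta=16\kappa T\,d\epsilon$ and note that $\epsilon\le\min\{1,B/T\}$.

Adding these gives the stated bound. ∎

### B.3 Proof of Proposition 3.4

**Part 1.** Write $\mu_a$ for the mean of arm $a$ and $\Delta(a)=\mu^*-\mu_a$. Let $\hat\mu_a(j)$ be the average of its first $j$ rewards, and set

$$u_a(j)=\hat\mu_a(j)+\epsilon^{-1/3}j^{-2/3},\qquad u_a(0)=\infty.$$

The challenger pulls the arm with the largest current index, and $U_n$ is that largest index.

Fix an optimal arm $a^*$. Then $W\le W_*:=\sup_j(\mu^*-u_{a^*}(j))_+$. Let $S_j$ be the centered reward sums of $a^*$, and put $v_s=2^s\epsilon^2$. Split $j$ into the ranges $[2^s,2^{s+1})$ and integrate the tail bound in (3):

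$$\mathbb EW_*\le\sum_{s\ge0}2^{-s}\,\mathbb E\Big(\max_{j\le2^{s+1}}(-S_j)-(2^s/\epsilon)^{1/3}\Big)_+\le\sqrt\pi\,\epsilon\sum_{s\ge0}v_s^{-1/2}e^{-v_s^{-1/3}/4}\lesssim\epsilon.$$

The last step holds because each summand is $O(\min\{v_s^{1/2},v_s^{-1/2}\})$.

Next let $\tau_a(g)=\min\{j:u_a(j)<\mu_a+g\}$. The bonus is at most $g/2$ once $j\ge\epsilon^{-1/2}(2/g)^{3/2}$. For $\epsilon/2\le g\le2$, Hoeffding's inequality therefore gives

$$\mathbb E\tau_a(g)\le1+\epsilon^{-1/2}(2/g)^{3/2}+\sum_{j\ge1}e^{-jg^2/2}\le9\,\epsilon^{-1/2}g^{-3/2}.\tag{5}$$

Every pulled arm has index at least $\mu^*-W_*$. So an arm with $\Delta(a)>\max\{\epsilon,2W_*\}$ is pulled at most $\tau_a(\Delta(a)/2)$ times. The remaining arms contribute at most $T(\epsilon+2W_*)$ in total. By (5) and $\epsilon^2\ge K/T$,

$$\mathbb EX'_T\lesssim\epsilon T+\sum_{a:\Delta(a)>\epsilon}(\epsilon\Delta(a))^{-1/2}\le\epsilon T+K/\epsilon\le2\epsilon T.$$

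Thus the agent is a challenger with a universal $\kappa$.

In the first $\sigma$ rounds, every pulled arm has index at least $\mu^*+\epsilon$. Arm $a$ is therefore pulled at most $\tau_a(\Delta(a)+\epsilon)$ times in those rounds, and

$$c_M(\epsilon)\le9\sum_a\Delta(a)\,\epsilon^{-1/2}(\Delta(a)+\epsilon)^{-3/2}.$$

For every $\Delta>0$ we have $\int_0^\infty\Delta\,\epsilon^{-1/2}(\Delta+\epsilon)^{-3/2}\,d\epsilon=2$. This gives the bound $18K$.

**Part 2.** Run the agents of Assumption 2.1 on consecutive blocks of lengths $1,2,4,\dots$. Then $\mathbb EX'_n\le4\sqrt{Dn}$ for every $n\le T$, and in particular $\mathbb EX'_T\le4\epsilon T$.

Let $n_0=\lceil D/\epsilon^2\rceil\le T$. Set $U_n=\infty$ for $n<n_0$, and let $U_n$ be the average reward otherwise. For $n\ge n_0$ we have $\mu^*-U_n=(X'_n-S_n)/n$. Splitting $n$ into the ranges $[2^sn_0,2^{s+1}n_0)$ and using (3),

$$\mathbb EW\le\sum_{s\ge0}\frac{6\sqrt{D\,2^{s+1}n_0}}{2^sn_0}\lesssim\sqrt{D/n_0}\le\epsilon.$$

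If $\sigma>n_0$, then $U_{\sigma-1}\ge\mu^*+\epsilon$, so $X'_{\sigma-1}\le S_{\sigma-1}-\epsilon(\sigma-1)$. In all cases,

$$X'_\sigma\le X'_{n_0}+1+\sup_n(S_n-\epsilon n).$$

Taking expectations gives $c_M(\epsilon)\le4\sqrt{Dn_0}+1+1/(2\epsilon)\le8D/\epsilon$. ∎

### B.4 Proof of Theorem 3.2

Combine Propositions 3.3 and 3.4. For a $K$-MAB with $K>T$, take $\mathsf A^B=\mathsf A$ and use $X-\psi_B(X)\le T^2/B\le KT/B$. ∎

## Appendix C: Proofs for Section 4

### C.1 Upper Bounds and Corollary 4.5

For Theorem 4.1 with $R\le1$, take $B=\sqrt{KT/R}$ in (2). For $R>1$, use $\mathcal V_P\le\mathcal{BR}_P(T)\lesssim\sqrt{KT}$. This holds for the $\epsilon_0$-challenger when $K\le T$, and trivially otherwise.

For Theorem 4.3, put $\Lambda=\log(2/R)$ and $B=\sqrt{DT\Lambda/R}$. Then $\ln_+(B/\sqrt{DT})\le\Lambda$, so both terms of (2) are $O(\sqrt{DTR\Lambda})$. The upper bound in Proposition 4.4 follows from Example 2.2.

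For Corollary 4.5, run the same agent $\mathsf A$ under $P$ and under $Q$. The two joint laws of model and interaction are at Hellinger distance $h(P,Q)$. By (1) and Theorem 3.2,

$$\mathbb E_Q^{\mathsf A^B}X\le\mathbb E_P^{\mathsf A}X+Bh^2(P,Q)+CKT/B.$$

Optimizing over $\mathsf A$ and $B$ proves part 1. For part 2, take $B=\sqrt{KT}/\eta$ and an agent within $\sqrt{KT}\eta$ of optimal for $P$, then apply part 1.

For part 3, optimality and Theorem 3.2 give $\mathbb E[X-\psi_B(X)]\le CKT/B$. Equivalently, $\mathbb E[X^2B/(X+B)]\le CKT$. Let $B\to\infty$. ∎

### C.2 Two Tools for the Lower Bounds

**Splitting a prior.** Any decomposition $P=\sum_zw_zP_z$ is realized by an initial message with posteriors $P_z$. The message supplies at most $2\sum_zw_z\chi^2(P_z\|P)$ bits and saves $\mathcal{BR}_P(T)-\sum_zw_z\mathcal{BR}_{P_z}(T)$.

**Treasure priors.** There are one or more safe arms with Bernoulli$(1/2)$ rewards, and at most $T$ risky arms. At most one risky arm is a treasure. With probability $q_i$ the treasure is arm $i$, which then always pays $1/2+\gamma_i$, where $0<\gamma_i\le1/2$. All other risky arms pay 0.

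Let $G(q)$ be the optimal expected total reward minus $T/2$. The benchmark in the regret is linear in the prior. Hence an even split of $q$ into $q^\pm$ saves $\frac12G(q^+)+\frac12G(q^-)-G(q)$.

**Lemma C.1.** With the maximum taken over all lists of distinct risky arms, including the empty list,

$$G(q)=\max_{i_1,\dots,i_n}\ \sum_{s=1}^n\Big[q_{i_s}\gamma_{i_s}(T-s+1)-\frac12\Big(1-\sum_{u\le s}q_{i_u}\Big)\Big].$$

*Proof.* The sum is attained by trying the listed arms in order, keeping the treasure if it is found, and otherwise finishing on a safe arm.

Conversely, measure each round's gain by its mean. Condition on the agent's random seed and on the safe rewards, which are independent of the model. Until it finds the treasure, the agent tries new risky arms in a fixed order $i_1,i_2,\dots$, and trial $s$ occurs no earlier than round $s$.

Trial $s$ finds the treasure with probability $q_{i_s}$, and the gain from then on is at most $\gamma_{i_s}(T-s+1)$. It takes place and fails with probability $1-\sum_{u\le s}q_{i_u}$, losing $1/2$. No other round has a positive gain. ∎

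### C.3 Lower Bound in Theorem 4.1

By monotonicity in $R$, assume $R\le1$.

**Small budgets.** Take $k=\lfloor K/2\rfloor$ risky arms with $\gamma_i=1/2$ and $q_i=p/k$. Every bracket in Lemma C.1 equals $\frac12(p(T+1)/k-1)$, so

$$G=\tfrac12\big(p(T+1)-k\big)_+.$$

Place the prior at the kink $p_0=k/(T+1)\le1/2$, and split it evenly into $p_0(1\pm\eta)$. The message supplies at most $4p_0\eta^2$ bits and saves $k\eta/4$. Choosing $\eta=\min\{1,\sqrt{R/(4p_0)}\}$ gives a saving $\gtrsim\min\{K,\sqrt{KTR}\}$. This proves the claim when $R\le C'K/T$, for any fixed $C'$.

**Larger budgets.** Let $k=K-1$, $k/T\le p\le1/4$ and $\Delta=\frac18\sqrt{k/(pT)}\le1/8$. In model $M_0$, arm 1 has mean $1/2+\Delta$ and the other arms have mean $1/2$. For $a\ge2$, model $M_a$ raises arm $a$ to $1/2+2\Delta$. Let $P_q$ give mass $1-q$ to $M_0$ and mass $q/k$ to each $M_a$. Put $f(q)=\mathcal{BR}_{P_q}(T)$, so that $f(0)=0$.

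We bound $f(p)$ by the argument of Auer et al. (2002). Let $N_a$ count the pulls of arm $a$, and let $n=\sum_{a\ge2}\mathbb E_0N_a$.

If $n>0.64pT$, the regret under $M_0$ contributes at least $0.48pT\Delta$. Otherwise, note that one pull of arm $a$ has divergence at most $11\Delta^2$ nats between $M_0$ and $M_a$. The Pinsker and Jensen inequalities give

$$\frac1k\sum_{a\ge2}\mathbb E_aN_a\le\frac nk+T\sqrt{5.5\Delta^2n/k}\le0.16T+0.24T.$$

The models $M_a$ then contribute at least $0.6pT\Delta$. In both cases,

$$f(p)\ge\sqrt{kTp}/20.\tag{6}$$

On the other hand, $h^2(P_0,P_q)\le2q$. Corollary 4.5 therefore gives $f(q)\le C_1\sqrt{kTq}$ for all $q$, with $C_1$ universal.

Put $L=\max\{4,(40C_1)^2\}$ and $p=R/(3L)$. This $p$ is admissible when $R\ge3Lk/T$. Split $P_p$ into $P_{Lp}$ with weight $1/L$ and $P_0$ with the remaining weight. The message supplies at most $2(L-1)p/(1-p)\le R$ bits. It saves

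$$f(p)-f(Lp)/L\ge\sqrt{kTp}/40\gtrsim\sqrt{KTR}.$$

The two ranges together cover all $R\le1$. ∎

### C.4 Proof of Proposition 4.2

Let context $j$ have model $M_j$, prior $P_j$ and $T_j$ rounds. Treat everything that the agent sees or does before the first pull in context $j$, or between successive pulls there, as a message. This defines a source for the $j$th bandit. Let $R_j$ be the number of bits it supplies about $M_j$.

Let $\mathcal T$ be the full interaction, and put

$$I_j=\sum_{t:C_t=j}I(M_j;r_t\mid\mathcal H_t,Z_t,\pi_t)\le T.$$

A reward in context $j$ depends on $M$ only through $M_j$. The chain rule and the independence of the models give

$$\sum_j(R_j+I_j)\le\sum_jI(M_j;\mathcal T)\le I(M;\mathcal T)\le R+\sum_jI_j.$$

Hence $\sum_jR_j\le R$. By Theorem 4.1 and the Cauchy–Schwarz inequality, the advised regret is at least

$$\sum_j\Big(\mathcal{BR}_{P_j}(T_j)-C\sqrt{KT_j\min\{R_j,1\}}\Big)\ge\sum_j\mathcal{BR}_{P_j}(T_j)-C\sqrt{KT\min\{R,J\}}.$$

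The case $R=0$, together with running a separate agent in each context, shows that $\mathcal{BR}_P(T)=\sum_j\mathcal{BR}_{P_j}(T_j)$. This proves the upper bound.

For the lower bound, use the prior and message of Appendix C.3 independently in each context, with budget $\min\{R/J,1\}$. The savings add. ∎

### C.5 Lower Bound in Theorem 4.3

Put $D'=D/4$, $a=\lceil\sqrt{D'TR}\rceil$ and $b=\lfloor(aD'T)^{1/3}\rfloor$. Since $R\ge D/T$, we have $a\ge D'$ and $a^2\le4D'TR$. Use risky arms $i\in(a,b]$ with

$$\gamma_i=\frac{D'}{2i},\qquad q_i=\frac i{D'T}.$$

Let $Q=\sum_iq_i$ and $\ell=\sum_{a<i\le b}1/i$. Then

$$Q\le\frac{b^2}{D'T}\le(4R)^{1/3},\qquad \ell\ge\ln\frac{b+1}{a+1}\ge\frac13\ln\frac1{32R}.$$

Choose $R_0$ so small that $Q\le1/2$, $b\le T$ and $\ell\ge1024$.

The class satisfies Assumption 2.1. For horizon $n$, try the risky arms with $i\le\sqrt{D'n}$, then keep the treasure if it was found and the safe arm otherwise. The trials cost at most $\sqrt{D'n}$. An undiscovered treasure costs at most $\frac12\sqrt{D'n}$.

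Let $\tau=1/(4\sqrt\ell)$, and split $q$ evenly into $q_i^\pm=(i\pm\tau a)/(D'T)$. The treasure models contribute $\tau^2a^2\ell/(D'T)$ to the $\chi^2$ divergence. By the Cauchy–Schwarz inequality, the model without a treasure contributes at most $Q/(1-Q)\le1$ times as much. The message therefore supplies at most $4\tau^2a^2\ell/(D'T)\le R$ bits.

Since $q_i\gamma_i=1/(2T)$, each bracket in Lemma C.1 is at most $Q/2$. Thus

$$G(q)\le\frac{bQ}2\le\frac{b^3}{2D'T}\le\frac a2.$$

Listing all the risky arms gives

$$G(q^+)\ge\sum_i\Big[\frac{1+\tau a/i}{2T}(T-b)-\frac12\Big]\ge\frac{\tau a\ell}2-\frac{b^2}T\ge\frac{\tau a\ell}2-a,$$

where the last step uses $b\ge D'$ and $b^3\le aD'T$. Also $G(q^-)\ge0$. The saving is therefore at least

$$a\Big(\frac{\sqrt\ell}{16}-1\Big)\ge\frac{a\sqrt\ell}{32}\gtrsim\sqrt{DTR\log(2/R)}.\qquad∎$$

### C.6 Lower Bound in Proposition 4.4

We use two published facts.

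- For each even $k\ge2$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and whose absolute first moments satisfy $\alpha_1-\alpha_0\ge c/k$. This is Lemma 1 of Cai & Low (2011), combined with Bernstein's bound on polynomial approximation of $|x|$.
- In a $d$-dimensional linear bandit with rewards in $[0,1]$, Thompson sampling has Bayesian regret at most $\sqrt{dT\ln|\Pi|/2}$ (Russo & Van Roy, 2016).

**Construction.** Put $m=d-1$, $p=c_0R/\lambda^2$, $n=\lfloor pT\rfloor$ and $\delta=1/(8\sqrt n)$, where $c_0\le1/2$ is a small constant chosen below. The assumption on $T$ gives $n\ge d^2$, so $m\delta\le1/8$. Let $k$ be the least even integer with $k\ge\log(8m)$.

The decisions are the *bets* $a\in\{\pm1\}^m$, with mean $1/2+\langle a,\theta\rangle$, and a *default* with mean $1/2+m\delta(\alpha_0+\alpha_1)/2$. All these means are linear in $(1/2,\theta)\in\mathbb R^d$.

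Under $Q_j$, let $\theta/\delta\sim\nu_j^{\otimes m}$. Put $\Delta=m\delta(\alpha_1-\alpha_0)/4$, and let $Q'_j$ be $Q_j$ conditioned on $\big|\|\theta\|_1-m\delta\alpha_j\big|\le\Delta$. For large $d$, Hoeffding's inequality shows that this event has probability at least $7/8$. Under $Q'_0$ every bet has gap at least $\Delta$. Under $Q'_1$ the default has gap at least $\Delta$. The prior is $P=(1-p)Q'_0+pQ'_1$.

**Without advice.** Let $F$ be the event that the agent bets more than $n$ times. Change the law of one coordinate $\theta_i$ from its $Q_0$ law to its $Q_1$ law, and condition on the other coordinates.

A bet then has a Bernoulli$(v+a_i\theta_i)$ reward with known $v\in[1/4,3/4]$. It can be simulated by drawing a sign $\zeta$ with mean $4\theta_i$ and returning Bernoulli$(v+a_i\zeta/4)$. The event $F$ is thus determined by $n$ such signs and independent randomness.

Relative to the uniform law, the signs have density

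$$\sum_{A\subseteq[n]}\mathbb E[(4\theta_i)^{|A|}]\prod_{t\in A}\zeta_t.$$

The coefficients with $|A|\le k$ agree under the two laws. By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$4\sum_{j>k}\binom nj(4n)^{-j}\le\frac43\,4^{-k}.$$

Their total variation distance is therefore at most $2^{-k}$. Changing the $m$ coordinates one at a time gives $|Q_0(F)-Q_1(F)|\le1/8$, and hence $|Q'_0(F)-Q'_1(F)|\le3/8$. Every unadvised agent consequently has regret at least

$$(1-p)n\Delta\,Q'_0(F)+p(T-n)\Delta\,(1-Q'_1(F))\ge\frac{n\Delta}4\ge c_2\frac{d\sqrt{pT}}\lambda,$$

where $c_2$ does not depend on $c_0$.

**With advice.** Reveal whether the default is optimal. For small $c_0$, this supplies at most $p\log(e/p)\le R$ bits. The agent plays the default if it is optimal and runs Thompson sampling otherwise. Its regret is at most

$$p\,d\sqrt T\le\sqrt{c_0}\,\frac{d\sqrt{pT}}\lambda.$$

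Choosing $\sqrt{c_0}\le c_2/2$ leaves a saving $\gtrsim d\sqrt{pT}/\lambda\gtrsim d\sqrt{TR}/\lambda^2$. ∎
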